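# A SHORT PROOF OF EIGENVALUE CLUSTERING FOR CONSTRAINT PRECONDITIONERS IN INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Forsgren, Gill, and Griffin on constraint preconditioners for KKT systems with a definite diagonal (2,2) block. Suppose that there are $m$ constraints, and that the Jacobian rows associated with the $O(\mu)$ diagonals form a matrix of rank $r$, where $\mu$ is the barrier parameter. The theorem asserts that the preconditioned matrix has bounded eigenvalues, that at least $m$ of them equal one, and that at least $m+r$ of them are $1+O(\mu^{1/2})$. The hypotheses are the original ones. In particular, the Hessian and its approximation are bounded, the condensed preconditioner is uniformly positive definite, and the nonzero singular values of the rank-$r$ matrix stay away from zero. The proof evaluates one inequality at a vector common to two subspaces, and needs no eigenvalue perturbation theory. It gives an explicit bound that is attained, so the exponent $1/2$ cannot be increased. The companion theorems on active-set preconditioners are also deduced, again under their original hypotheses.

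**Key words.** interior methods, KKT systems, doubly augmented systems, constraint preconditioning, eigenvalue clustering

**AMS subject classifications.** 15A42, 65F08, 65F10, 90C51

## 1. Introduction

The subject of this note is the spectrum of $P(\nu)^{-1}B(\nu)$, where

$$
B(\nu)=\begin{pmatrix} H+(1+\nu)A^TD^{-1}A & \nu A^T\\ \nu A & \nu D\end{pmatrix},\qquad
P(\nu)=\begin{pmatrix} M+(1+\nu)A^TD^{-1}A & \nu A^T\\ \nu A & \nu D\end{pmatrix}.
\tag{1.1}
$$

Here $H$ and $M$ are real symmetric matrices of order $n$, the matrix $A$ is $m\times n$, $D$ is a positive-definite diagonal matrix, and $\nu$ is a nonzero real number. In an interior method, $A$ holds the constraint gradients, $H$ is the Lagrangian Hessian, and $M$ is an inexpensive substitute for $H$. The choice $\nu=-1$ gives the usual KKT matrix, and $\nu=1$ gives the *doubly augmented* matrix. As the barrier parameter $\mu$ tends to zero, some diagonals of $D$ tend to zero and others to infinity, and $B(\nu)$ becomes ill-conditioned.

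Forsgren, Gill, and Griffin [3, Theorem 3.6] show that, under the assumptions of section 1.3, the eigenvalues of $P(\nu)^{-1}B(\nu)$ nevertheless remain bounded. Moreover, $m$ of them equal one, and each linearly independent row of $A$ with a small diagonal accounts for a further eigenvalue $1+O(\mu^{1/2})$. Our purpose is to give a simpler proof of this theorem.

**1.1. Earlier work.** Keller, Gould, and Wathen [6] analyze constraint preconditioners for systems with a zero (2,2) block. For a nonzero block, the eigenvalues and eigenvectors are studied by Dollar [1] and Dollar et al. [2], and the latter authors also find clustering when the block is small.

The only proof of the theorem known to us is the one in [3]. There, a block factorization reduces the problem to the eigenvalues of $K^{-1}E$, where

$$
K=M+A^TD^{-1}A\qquad\text{and}\qquad E=H-M. \tag{1.2}
$$

A set of independent rows of $A$ is then selected, and its singular-value decomposition is combined with the min-max theorem to produce large eigenvalues of $K$. The corresponding eigenvectors are used to partition $K^{-1/2}EK^{-1/2}$, and the three distinct blocks are estimated separately. Finally, an eigenvalue perturbation bound removes the off-diagonal block.

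**1.2. Outline of the proof.** The difficulty is that $E$ may be indefinite, so that the quotient $x^TEx/x^TKx$ can be small through cancellation when no eigenvalue is small. We use the numerator $(Ex)^TK^{-1}(Ex)$ instead. The resulting quotient is an average of the *squares* of the eigenvalues, and no cancellation is possible. Its numerator is bounded on all unit vectors, and its denominator is large on the span of the rows of $A$ with small diagonals. A count of dimensions then finishes the proof. The row selection, the eigenvectors and square root of $K$, the block estimates, and the perturbation bound are all unnecessary.

Section 2 contains the complete proof. In section 3 we deduce the results of [3] on active-set preconditioners, using a comparison lemma from the appendix.

The three theorems below and the reduction to $K^{-1}E$ are due to [3]. The tools are classical. The intersection of subspaces is familiar from the proof of the Courant–Fischer theorem, and the passage to squares is the idea behind the standard bounds on the singular values of a product (see, e.g., Horn and Johnson [5, section 3.3]). What we add is the shorter route and the attained bound that it provides.

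**1.3. Notation and assumptions.** All norms are two-norms, and $(x,y)$ stands for the column vector with blocks $x$ and $y$. If $X$ has real eigenvalues, $\operatorname{eig}(X)$ lists them in nondecreasing order with multiplicities, and $\operatorname{eig}_{\min}(X)$ is the first of them. The matrices $H$, $M$, $A$, and $D$ depend on $\mu$, and order symbols refer to $\mu\to0$ with $\nu$ fixed. For positive quantities, $p=\Omega(q)$ means $q=O(p)$, and $p=\Theta(1)$ means that $p$ is both $O(1)$ and $\Omega(1)$. An index set used as a subscript selects rows of $A$, diagonals of $D$, or components of a vector.

The assumptions of [3] are as follows.

- **(A1)** $\|H\|=O(1)$ and $\|A\|=O(1)$.
- **(A2)** The set $\{1,\dots,m\}$ is the disjoint union of sets $\mathcal S$, $\mathcal M$, and $\mathcal B$, on which $d_{ii}$ is $O(\mu)$, $\Theta(1)$, and $\Omega(1/\mu)$, respectively.
- **(A3)** The rank $r$ of $A_{\mathcal S}$ is constant. If $r\ge1$, the least nonzero singular value $\sigma$ of $A_{\mathcal S}$ is $\Theta(1)$.
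- **(P)** $\|M\|=O(1)$, $K$ is positive definite, and $\operatorname{eig}_{\min}(K)=\Omega(1)$.

We write $\alpha=\operatorname{eig}_{\min}(K)$ and, if $r\ge1$, $\delta=\max_{i\in\mathcal S}d_{ii}$. Recall that $\sigma$ is the minimum of $\|A_{\mathcal S}x\|$ over unit vectors $x$ in $\operatorname{range}(A_{\mathcal S}^T)$.

## 2. Eigenvalues of the preconditioned matrix

Let $K$ be positive definite. The spectral theorem in the inner product defined by $K$ (see, e.g., Golub and Van Loan [4, section 8.7]) provides a $K$-orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ and real numbers $\theta_i$ such that

$$
Ev_i=\theta_iKv_i,\qquad |\theta_1|\le|\theta_2|\le\dots\le|\theta_n|. \tag{2.1}
$$

The first lemma extends this basis to a basis of eigenvectors of the preconditioned matrix.

**Lemma 2.1** (a basis of eigenvectors). *If $K$ is positive definite and $\nu\ne0$, then $P(\nu)$ is nonsingular, and the eigenvalues of $P(\nu)^{-1}B(\nu)$ are $1+\theta_1,\dots,1+\theta_n$ together with $m$ ones.*

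*Proof.* For all $x$ and $y$, the definitions (1.1) give

$$
P(\nu)\begin{pmatrix}x\\-D^{-1}Ax\end{pmatrix}=\begin{pmatrix}Kx\\0\end{pmatrix}
\qquad\text{and}\qquad
\bigl(B(\nu)-P(\nu)\bigr)\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}Ex\\0\end{pmatrix}. \tag{2.2}
$$

If $P(\nu)(x,y)=0$, the second block row forces $y=-D^{-1}Ax$. Then $Kx=0$, and so $(x,y)=0$. Thus $P(\nu)$ is nonsingular.

By (2.1) and (2.2), the vector $z_i=(v_i,-D^{-1}Av_i)$ satisfies $B(\nu)z_i=(1+\theta_i)P(\nu)z_i$. Also, $B(\nu)$ and $P(\nu)$ agree on the last $m$ coordinate vectors. These vectors and the $z_i$ form a basis of $\mathbb R^{n+m}$. $\square$

It remains to bound the $\theta_i$. The bounds hold for each fixed $\mu$.

**Lemma 2.2** (distance of the eigenvalues from one). *If $K$ is positive definite, then $|\theta_n|\le\|E\|/\alpha$. If also $r\ge1$, then*

$$
\theta_r^2\left(\frac{\sigma^2}{\delta}+\operatorname{eig}_{\min}(M)\right)\le\frac{\|E\|^2}{\alpha}. \tag{2.3}
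$$

*Proof.* Let $x=\sum_{i\ge k}c_iv_i$ with $\|x\|=1$. Then $K^{-1}Ex=\sum_{i\ge k}\theta_ic_iv_i$, and $K$-orthonormality gives

$$
\theta_k^2\,x^TKx=\theta_k^2\sum_{i\ge k}c_i^2\le\sum_{i\ge k}\theta_i^2c_i^2=(Ex)^TK^{-1}(Ex)\le\frac{\|E\|^2}{\alpha}. \tag{2.4}
$$

The first assertion follows by taking $k=n$, because $x^TKx\ge\alpha$.

Now take $k=r$. The subspaces $\operatorname{span}\{v_r,\dots,v_n\}$ and $\operatorname{range}(A_{\mathcal S}^T)$ of $\mathbb R^n$ have dimensions $n-r+1$ and $r$, so the unit vector $x$ may be chosen to lie in both. For this $x$,

$$
x^TKx\ge x^TMx+\frac{\|A_{\mathcal S}x\|^2}{\delta}\ge\operatorname{eig}_{\min}(M)+\frac{\sigma^2}{\delta},
$$

and (2.4) yields (2.3). $\square$

The main theorem is now a matter of inserting the orders of magnitude.

**Theorem 2.3** (eigenvalue clustering; [3, Theorem 3.6]). *Suppose that* (A1)–(A3) *and* (P) *hold, and let $\nu\ne0$.*

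(a) *The eigenvalues of $P(\nu)^{-1}B(\nu)$ are those of $(M+A^TD^{-1}A)^{-1}(H+A^TD^{-1}A)$ together with $m$ ones. In particular, they do not depend on $\nu$.*

(b) *All these eigenvalues are $O(1)$. At least $m+r$ of them are $1+O(\mu^{1/2})$, including at least $m$ that equal one.*

*Proof.* Part (a) is Lemma 2.1, since $K^{-1}(H+A^TD^{-1}A)=I+K^{-1}E$ has the eigenvalues $1+\theta_i$. By assumption, $\|E\|$ and $1/\alpha$ are $O(1)$, so Lemma 2.2 shows that every $\theta_i$ is $O(1)$. If $r\ge1$, the factor in parentheses in (2.3) is positive for small $\mu$ and is $\Omega(1/\mu)$. Hence $|\theta_1|\le\dots\le|\theta_r|=O(\mu^{1/2})$. $\square$

The proof uses neither the bound on $\|A\|$ nor the sizes of the diagonals outside $\mathcal S$.

It is observed in [3] that $O(\mu^{1/2})$ improves to $O(\mu)$ when $E$ is definite. The vector $x$ used for (2.3) shows this for any semidefinite $E$. In that case no two of the numbers $\theta_i=v_i^TEv_i$ have opposite signs, and so $|\theta_r|\,x^TKx\le|x^TEx|\le\|E\|$. In general, no improvement is possible, even if $H$ and $M$ are positive definite.

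**Example 2.4** (the bound is attained). Let $n=2$, $m=1$, and

$$
H=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad M=I,\qquad A=\begin{pmatrix}1&0\end{pmatrix},\qquad D=\mu .
$$

Then $K=\operatorname{diag}(1+1/\mu,\,1)$, $r=\sigma=\alpha=1$, $\delta=\mu$, and $\|E\|=1/2$. The eigenvalues of $P(\nu)^{-1}B(\nu)$ are $1$ and $1\pm\frac12(1+1/\mu)^{-1/2}$. Equality holds in (2.3), and the exponent $1/2$ in Theorem 2.3 cannot be increased.

## 3. Consequences for active-set preconditioners

Let $\mathcal C=\mathcal S\cup\mathcal M$, order the constraints so that $\mathcal C$ precedes $\mathcal B$, and define

$$
F=A_{\mathcal B}^TD_{\mathcal B}^{-1}A_{\mathcal B}\qquad\text{and}\qquad K_{\mathcal C}=K-F=M+A_{\mathcal C}^TD_{\mathcal C}^{-1}A_{\mathcal C}.
$$

Two cheaper preconditioners are proposed in [3]. The first, denoted here by $P^1(\nu)$, is $P(\nu)$ with $M$ replaced by $M-F$. The second is

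$$
P^2(\nu)=\begin{pmatrix}M+(1+\nu)A_{\mathcal C}^TD_{\mathcal C}^{-1}A_{\mathcal C}&\nu A_{\mathcal C}^T&0\\ \nu A_{\mathcal C}&\nu D_{\mathcal C}&0\\0&0&\nu D_{\mathcal B}\end{pmatrix}.
$$

They are analyzed in [3] under the following assumption, which implies (P) because $F$ is positive semidefinite.

- **(P′)** $\|M\|=O(1)$, $K_{\mathcal C}$ is positive definite, and $\operatorname{eig}_{\min}(K_{\mathcal C})=\Omega(1)$.

Under (A1), (A2), and (P′), the scalar $\epsilon=\|F\|/\operatorname{eig}_{\min}(K_{\mathcal C})$ is $O(\mu)$, and

$$
0\le x^TFx\le\epsilon\,x^TK_{\mathcal C}x\qquad\text{for all }x. \tag{3.1}
$$

For $z=(x,y)$, completing the square gives

$$
\begin{aligned}
z^TP(\nu)z&=x^TKx+\nu\|D^{-1/2}(Ax+Dy)\|^2,\\
z^TP^1(\nu)z&=x^TK_{\mathcal C}x+\nu\|D^{-1/2}(Ax+Dy)\|^2,\\
z^TP^2(\nu)z&=x^TK_{\mathcal C}x+\nu\|D_{\mathcal C}^{-1/2}(A_{\mathcal C}x+D_{\mathcal C}y_{\mathcal C})\|^2+\nu\,y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B}.
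\end{aligned}
\tag{3.2}
$$

If $\nu>0$, each form is nonnegative, and it can vanish only if $x=0$ and hence $y=0$. All three preconditioners are therefore positive definite for $\nu>0$, which proves the first assertion of each theorem below.

**Theorem 3.1** (the first active-set preconditioner; [3, Theorem 4.1]). *Suppose that* (A1)–(A3) *and* (P′) *hold. Then $P^1(\nu)$ is positive definite when $\nu>0$, and for every $\nu\neq0$ we have the following.*

(a) *The eigenvalues of $P^1(\nu)^{-1}B(\nu)$ are those of $K_{\mathcal C}^{-1}(H+A^TD^{-1}A)$ together with $m$ ones, and so do not depend on $\nu$.*

(b) *All these eigenvalues are $O(1)$. At least $m+r$ of them are $1+O(\mu^{1/2})$, including at least $m$ that equal one.*

(c) $\operatorname{eig}(P^1(\nu)^{-1}B(\nu))=\operatorname{eig}(P(\nu)^{-1}B(\nu))+O(\mu)$.

*Proof.* Assumption (P) holds with $M-F$ in place of $M$, so (a) and (b) are instances of Theorem 2.3. Neither spectrum in (c) depends on $\nu$, and we may take $\nu=1$. By (3.1) and (3.2),

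$$
\bigl|z^T\bigl(P(1)-P^1(1)\bigr)z\bigr|=x^TFx\le\epsilon\,z^TP^1(1)z .
$$

As the eigenvalues of $P(1)^{-1}B(1)$ are $O(1)$, Lemma A.1 of the appendix gives (c). $\square$

**Theorem 3.2** (the second active-set preconditioner; [3, Theorem 4.2]). *Suppose that* (A1)–(A3) *and* (P′) *hold, and fix $\nu>0$.*

(a) *The matrix $P^2(\nu)$ is positive definite.*

(b) *All eigenvalues of $P^2(\nu)^{-1}B(\nu)$ are $O(1)$. At least $m+r$ of them are $1+O(\mu^{1/2})$, including at least $m-\operatorname{rank}(A_{\mathcal B})$ that equal one.*

(c) $\operatorname{eig}(P^2(\nu)^{-1}B(\nu))=\operatorname{eig}(P(\nu)^{-1}B(\nu))+O(\mu^{1/2})$.

*Proof.* The definitions give

$$
z^T\bigl(P(\nu)-P^2(\nu)\bigr)z=(1+\nu)\,x^TFx+2\nu\,y_{\mathcal B}^TA_{\mathcal B}x .
$$

By (3.1) and (3.2), the first term on the right lies between $0$ and $(1+\nu)\epsilon\,z^TP^2(\nu)z$. For the second, the Cauchy–Schwarz inequality gives $|y_{\mathcal B}^TA_{\mathcal B}x|^2\le(x^TFx)(y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B})$, and hence

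$$
2\nu|y_{\mathcal B}^TA_{\mathcal B}x|
\le2(\nu\epsilon)^{1/2}\bigl(x^TK_{\mathcal C}x\bigr)^{1/2}\bigl(\nu\,y_{\mathcal B}^TD_{\mathcal B}y_{\mathcal B}\bigr)^{1/2}
\le(\nu\epsilon)^{1/2}\,z^TP^2(\nu)z .
$$

Thus Lemma A.1 applies with $\rho=(1+\nu)\epsilon+(\nu\epsilon)^{1/2}=O(\mu^{1/2})$. Together with Theorem 2.3, this proves (c) and the order estimates in (b). Finally, $B(\nu)$ and $P^2(\nu)$ agree on all vectors $(0,y)$ with $A_{\mathcal B}^Ty_{\mathcal B}=0$. These vectors form a subspace of dimension $m-\operatorname{rank}(A_{\mathcal B})$, which supplies the unit eigenvalues. $\square$

## 4. Summary and further research

The clustering theorem of [3] has been derived from the identities (2.2), the inequality (2.4), and a count of dimensions. The resulting bound (2.3) is explicit and can hold with equality. The two active-set theorems follow by comparing quadratic forms.

Throughout, the preconditioner has been assumed to be applied exactly. For $\nu>0$, Lemma A.1 also bounds the effect of replacing it by a fixed symmetric positive-definite approximation. Inner iterations that change the preconditioner from one step to the next would need a separate analysis.

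## Appendix. Linear algebra

The following lemma is used only in section 3. It is a variant of a theorem of Ostrowski [7], and takes the place of [3, Lemma A.2].

**Lemma A.1** (change of preconditioner). *Let $B$, $P$, and $Q$ be symmetric matrices of the same order, with $P$ and $Q$ positive definite. Suppose that $|z^T(P-Q)z|\le\rho\,z^TQz$ for all $z$. If $\lambda_i$ and $\tilde\lambda_i$ are the $i$th smallest eigenvalues of $P^{-1}B$ and $Q^{-1}B$, then $|\tilde\lambda_i-\lambda_i|\le\rho\max_j|\lambda_j|$.*

*Proof.* For every $z\ne0$,

$$
\left|\frac{z^TBz}{z^TQz}-\frac{z^TBz}{z^TPz}\right|
=\frac{|z^TBz|}{z^TPz}\cdot\frac{|z^T(P-Q)z|}{z^TQz}\le\rho\max_j|\lambda_j| .
$$

The Courant–Fischer theorem [4, Theorem 8.1.2], applied in the inner product defined by $P$, states that

$$
\lambda_i=\min_{\dim U=i}\ \max_{0\ne z\in U}\frac{z^TBz}{z^TPz},
$$

where $U$ ranges over subspaces. The same formula with $Q$ in place of $P$ gives $\tilde\lambda_i$. A uniform bound on the difference of two functions is preserved by taking maxima and minima, and the result follows. $\square$
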